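\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ri}{{\rm i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\UU}{\mathbb{U}_0}
\newcommand{\VV}{\mathbb{V}_0}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tfa}{\quad\text{for all }}
\newcommand{\tand}{\quad\text{and}\quad}

\title{A short proof of norm convergence for Restricted Additive Schwarz with impedance transmission conditions on 2-d strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

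\begin{document}
\maketitle

\begin{abstract}
Consider the Helmholtz impedance problem on a rectangle covered by overlapping strips. Gong, Graham and Spence proved that the norm of each power of the error propagation operator of the Optimised Restricted Additive Schwarz (ORAS) method converges, as the mesh size $h$ tends to zero, to the corresponding norm for the parallel Schwarz method (acting on errors with zero impedance data on the outer boundary). We give a short proof under the same hypotheses: nodal elements of any fixed degree, on shape-regular meshes that are quasi-uniform along the interfaces. The weighted error analysis of the original proof is replaced by one commutator identity for the partition of unity that is already part of the algorithm. For wavenumbers $k\ge k_0>0$ with $hk^2$ small, the argument improves the error bound for the impedance-to-impedance maps from $O(h^{1/2}k+hk^3)$ to $O(h^{1/2}k)$. It also gives convergence of the norms for any cover of a convex polygon by convex polygons, provided that the partition of unity is fixed, lies in $W^{2,\infty}$, and has zero normal derivative on the outer boundary.
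\end{abstract}

\section{Introduction}

The Optimised Restricted Additive Schwarz (ORAS) method \cite{StGaTh} is a widely used parallel solver and preconditioner for discretised Helmholtz problems. Each step solves impedance problems on overlapping subdomains and glues the solutions together with a partition of unity. A single step need not reduce the error, so the convergence theory asks whether some power of the error propagation operator $\cT_h$ is a contraction.

For strip decompositions in 2-d, Gong, Graham and Spence reduced this question to the same question for the operator $\cT$ of the parallel Schwarz method, in which there is no mesh. Their main theorem \cite[Theorem 4.17]{GGS} states that
\begin{equation}\label{eq:goal}
\|\cT_h^n\|_{\VV}\to\|\cT^n\|_{\UU}\quad\text{as }h\to0,\quad\text{for each }n\ge1.
\end{equation}
(The operators and spaces are defined in \S\ref{sec:ORAS}.) The purpose of this paper is to prove \eqref{eq:goal} by a short argument, starting from standard a priori bounds and textbook finite element estimates.

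The difficulty is a borderline loss of powers of $h$. The local problems have boundary data only in $L^2$, for which the standard energy error estimate is $O(h^{1/2})$, and extracting discrete impedance data on an interface costs a factor $h^{-1/2}$. Our starting point is that the algorithm extracts these data only from the \emph{glued} function. The glued function lies in $H^2$ of the whole domain, and its discrete version has energy error $O(h)$. Both facts follow from the same identity, \eqref{eq:comm} below.

\subsection{The Helmholtz problem and its discretisation}

Let $\Omega\subset\mathbb R^2$ be a convex polygon with outward normal $\nu$, and let $k\ge k_0>0$. For a polygon $D\subset\Omega$, put
\[
a_D(w,v):=(\nabla w,\nabla v)_D-k^2(w,v)_D-\ri k\langle w,v\rangle_{\partial D},
\qquad
\|v\|_{1,k,D}^2:=\|\nabla v\|_D^2+k^2\|v\|_D^2 .
\]
Here $(\cdot,\cdot)_D$ and $\langle\cdot,\cdot\rangle_\Gamma$ are the $L^2$ inner products on a domain and on a curve, with norms $\|\cdot\|_D$ and $\|\cdot\|_\Gamma$. With $a:=a_\Omega$, the problem
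\[
(\Delta+k^2)u=-f\ \text{ in }\Omega,\qquad (\partial_\nu-\ri k)u=g\ \text{ on }\partial\Omega
\]
has the weak form $a(u,v)=F(v):=(f,v)_\Omega+\langle g,v\rangle_{\partial\Omega}$. It is discretised by the Galerkin method in the space $V$ of continuous piecewise polynomials of fixed degree $p\ge1$ on a conforming triangulation with mesh size $h$. We write $\Pi_h$ for nodal interpolation, and $V(D)$, $V(\Gamma)$ for the restrictions of $V$ to $D$, $\Gamma$.

Let $\Omega_1,\dots,\Omega_N\subset\Omega$ be fixed convex polygons that cover $\Omega$. Set $\Gamma_j:=\partial\Omega_j\setminus\partial\Omega$, $a_j:=a_{\Omega_j}$ and $V_j:=V(\Omega_j)$. Let $\chi_j:\overline\Omega\to[0,1]$ be continuous, with $\operatorname{supp}\chi_j\subset\overline{\Omega_j}$ and $\sum_j\chi_j=1$.

\begin{assumption}[Decomposition]\label{ass:dec}
At least one of the following holds.
\begin{itemize}
\item[\rm(S)] $\Omega=(0,L)\times(0,H)$ and $\Omega_j=(\alpha_j,\beta_j)\times(0,H)$, where
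\[
0=\alpha_1<\alpha_2<\beta_1<\alpha_3<\beta_2<\dots<\alpha_N<\beta_{N-1}<\beta_N=L .
\]
\item[\rm(G)] Each $\chi_j$ is independent of $h$ and $k$, lies in $W^{2,\infty}(\Omega)$, and satisfies $\partial_\nu\chi_j=0$ on $\partial\Omega$.
\end{itemize}
\end{assumption}

\begin{assumption}[Mesh]\label{ass:mesh}
The meshes are shape-regular and resolve each $\partial\Omega_j$. There is a constant $C_0$ such that every element touching some $\overline{\Gamma_j}$ has diameter at least $h/C_0$.
\end{assumption}

Case (S) with Assumption \ref{ass:mesh} is the setting of \cite[\S4.1 and Assumption 5.2]{GGS}. Case (G) includes overlapping checkerboards, with the $\chi_j$ taken to be products of smooth one-dimensional partitions of unity that are constant near the end points.

\begin{notation}
We always assume $hk^2\le1$. The constant hidden in $A\lesssim B$ may depend on $k_0$, $p$, the decomposition, the mesh constants and, in case (G), the $\chi_j$. It does not depend on $h$ or $k$. In particular $hk\lesssim1$. We write $A\sim B$ if $A\lesssim B\lesssim A$.
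\end{notation}

\subsection{Related previous work}

The parallel Schwarz method considered here is an overlapping version of the algorithm of Despr\'es \cite{De}. Conditions under which a power of $\cT$ is a contraction were given in \cite{GGGLS} in terms of impedance-to-impedance maps, and these maps were studied at high frequency in \cite{LaSp}. The Maxwell version of the discrete theory in \cite{CGSY} takes the convergence of the discrete maps as a hypothesis.

The proof of \eqref{eq:goal} in \cite{GGS} splits the local spaces according to the side on which the data are given, and then estimates the finite element error near an interface in a norm with an $h$-dependent weight. That estimate uses weighted trace and duality arguments, an elliptic projection, and both $H^{3/2}$ and local $H^2$ regularity. We keep two ideas from \cite{GGS}: the comparison of $\cT$ and $\cT_h$ through their action on impedance data, and the use of zero nodal extensions as test functions (Lemmas 4.14, 5.6 and 5.9 there). We prove both steps in the form needed, and use no result of \cite{GGS}.

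The other ingredients also have precedents. Lemma \ref{lem:global} uses the duality argument of Schatz \cite{Sc}. Superapproximation (Lemma \ref{lem:super}), and the idea of moving a cut-off function from the error to the test function, come from the interior estimates of Nitsche and Schatz \cite{NiSc}; see \cite{DGS} for shape-regular meshes and \cite{AGS} for $k$-explicit versions. Those local estimates require discrete Caccioppoli inequalities on nested sets. Here the cut-off is moved only once, because a global energy bound controls the remainder. Superapproximation and commutators with a partition of unity were combined in \cite{GSZ} to study Schwarz preconditioners for problems with absorption. Recently, \cite[Lemma 4.2]{FGLL} bounded $\chi_j$ times a discrete local solution by weak norms of its data, on subdomains small enough for the local problems to be coercive. A condition on the normal behaviour of $\chi_j$, like the one in (G), appears in \cite[\S1.4.4]{PML}.

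\subsection{The main results of this paper}

The following hold under Assumptions \ref{ass:dec} and \ref{ass:mesh}.

\begin{itemize}
\item Theorem \ref{thm:main} proves \eqref{eq:goal}, with a rate. Case (S) is the main theorem of \cite{GGS}. Case (G) goes beyond strips and has the same proof. In both cases $\UU$ consists of local solutions with zero impedance data on $\partial\Omega$; Remark \ref{rem:space} shows that \eqref{eq:goal} has to be read in this way.

\item Theorem \ref{thm:imp} bounds the error in the discrete impedance-to-impedance map when $hk^2$ is small. In case (S) the bound is $O(h^{1/2}k)$, compared with $O(h^{1/2}k+hk^3)$ in \cite[Theorem 5.5]{GGS}. In case (G) it is $O(h^sk)$ for each $s\in(0,1/2)$.
\end{itemize}

\noindent{\bf Organisation of paper.}
\S\ref{sec:ORAS} defines the two methods. \S\ref{sec:conv} deduces the main theorem from Theorem \ref{thm:imp}, which is proved in \S\ref{sec:imp}.

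\subsection{Wellposedness and standard estimates}

\begin{theorem}\label{thm:apriori}
Let $D$ be a fixed convex polygon, $f\in L^2(D)$ and $g\in L^2(\partial D)$.

\noindent{\rm(i)} There is a unique $z\in H^1(D)$ with $a_D(z,v)=(f,v)_D+\langle g,v\rangle_{\partial D}$ for all $v\in H^1(D)$, and $\|z\|_{1,k,D}\lesssim\|f\|_D+\|g\|_{\partial D}$. If $g=0$, then also $\|z\|_{H^2(D)}\lesssim k\|f\|_D$.

\noindent{\rm(ii)} The solution of $-\Delta z+z=f$ with zero Neumann data satisfies $\|z\|_{H^2(D)}\lesssim\|f\|_D$.
\end{theorem}

\begin{proof}[References for the proof]
For (i) see \cite[Proposition 8.1.4]{Me}, and also \cite[Lemma 2.12]{GaGrSp} for the $H^2$ bound. For (ii) see \cite[Theorem 3.2.1.3]{Gr}.
\end{proof}

We also use the following textbook facts \cite{BrSc}. The trace inequality $\|v\|_{\partial D}^2\lesssim\|v\|_D\|v\|_{H^1(D)}$ holds, and implies $|a_D(w,v)|\lesssim\|w\|_{1,k,D}\|v\|_{1,k,D}$. On an element $\tau$ of diameter $h_\tau$, functions $v\in V$ satisfy the inverse estimate $|v|_{H^{m+1}(\tau)}\lesssim h_\tau^{-1}|v|_{H^m(\tau)}$ for $m=0,1$. Finally, since $hk\lesssim1$,
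\begin{equation}\label{eq:interp}
\|z-\Pi_hz\|_{1,k,\tau}\lesssim h|z|_{H^2(\tau)}\tfa z\in H^2(\tau).
\end{equation}

\section{The parallel Schwarz method and ORAS}\label{sec:ORAS}

We write each error propagation operator as a product of three maps: glue, take impedance data, and solve the local problems. The impedance data lie in
\[
X:=\prod_{j=1}^NL^2(\Gamma_j)\qquad\text{or in its subspace}\qquad X_h:=\prod_{j=1}^NV(\Gamma_j).
\]
Let $P_h:X\to X_h$ be the orthogonal projection. For $\bg\in X$, define $S\bg=(u_j)_j$ and $S_h\bg=(u_{h,j})_j$, with $u_j\in H^1(\Omega_j)$ and $u_{h,j}\in V_j$, by
\begin{equation}\label{eq:local}
\begin{aligned}
a_j(u_j,v)&=\langle g_j,v\rangle_{\Gamma_j}\tfa v\in H^1(\Omega_j),\\
a_j(u_{h,j},v)&=\langle g_j,v\rangle_{\Gamma_j}\tfa v\in V_j .
\end{aligned}
\end{equation}
The local and global Galerkin problems are uniquely solvable when $hk^2$ is small, by Lemma \ref{lem:global}. The gluing maps are
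\[
G\bv:=\sum_\ell\chi_\ell v_\ell\tand G_h\bv:=\sum_\ell\Pi_h(\chi_\ell v_\ell),
\]
where each $\chi_\ell v_\ell$ is extended by zero to $\Omega$.

\subsection{The Schwarz method with impedance transmission condition}

A step of this method solves the Helmholtz equation on each $\Omega_j$, with the given impedance data on $\partial\Omega_j\cap\partial\Omega$ and with the impedance data of the previous iterate on $\Gamma_j$. The new iterate is obtained by applying $G$. The vectors of local errors therefore belong to
\[
\UU:=S(X),\qquad\text{with norm}\quad\|S\bg\|_{\UU}:=\|\bg\|_X,
\]
and are propagated by
\begin{equation}\label{eq:T}
\cT:=S\Lambda G,\qquad\text{where}\quad(\Lambda w)_j:=(\partial_{\nu_j}-\ri k)w\big|_{\Gamma_j}
\end{equation}
and $\nu_j$ is the outward normal to $\Omega_j$. In case (G), Theorem \ref{thm:glue}(i) shows that $G$ maps $\UU$ boundedly into $H^2(\Omega)$, so $\cT$ is well defined and bounded. In case (S), if the $\chi_j$ are not $C^1$, the derivative in \eqref{eq:T} is taken from outside $\Omega_j$; see Lemma \ref{lem:strip}.

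\subsection{The ORAS method and its error propagation operator}

For $v\in V_j$, let $R_j^\top v\in V$ agree with $v$ at the nodes in $\overline{\Omega_j}$ and vanish at the other nodes. The ORAS iteration for the global Galerkin solution $u_h$ is $u_h^{n+1}=u_h^n+\sum_j\Pi_h(\chi_jc_j)$, where $c_j\in V_j$ solves
\[
a_j(c_j,v)=F(R_j^\top v)-a(u_h^n,R_j^\top v)\tfa v\in V_j .
\]
The local errors $e_j^{n+1}:=(u_h-u_h^n)|_{\Omega_j}-c_j$ thus satisfy
\begin{equation}\label{eq:errors}
G_h\be^{n+1}=u_h-u_h^{n+1}\tand a_j(e_j^{n+1},v)=b_j(u_h-u_h^n,v)\tfa v\in V_j,
\end{equation}
where
\begin{equation}\label{eq:b}
b_j(w,v):=a_j(w,v)-a(w,R_j^\top v),\qquad w\in H^1(\Omega),\ v\in V_j .
\end{equation}
If $v=0$ on $\Gamma_j$, then $R_j^\top v$ is the extension of $v$ by zero, so $b_j(w,v)=0$. Hence there is a unique $\Lambda_hw\in X_h$ with
\[
\langle(\Lambda_hw)_j,v\rangle_{\Gamma_j}=b_j(w,v)\tfa v\in V_j\text{ and all }j.
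\]
By \eqref{eq:errors}, $\be^{n+1}=\cT_h\be^n$ for $n\ge1$, where
\begin{equation}\label{eq:Th}
\cT_h:=S_h\Lambda_hG_h .
\end{equation}

Let $\VV$ be the space of those $\bv\in\prod_jV_j$ such that, for each $j$, $a_j(v_j,\cdot)$ annihilates the functions in $V_j$ that vanish on $\Gamma_j$. As for $b_j$, this means that $a_j(v_j,\cdot)=\langle g_j,\cdot\rangle_{\Gamma_j}$ for a unique $g_j\in V(\Gamma_j)$. Thus
\[
\VV=S_h(X_h),\qquad\text{and we set}\quad\|S_h\bg\|_{\VV}:=\|\bg\|_X\quad\text{for }\bg\in X_h .
\]
These are the operator, space and norm of \cite[Definitions 3.2, 3.3 and 3.5]{GGS}.

\section{Convergence theory}\label{sec:conv}

\subsection{Strip domain decompositions}

\begin{lemma}\label{lem:strip}
In case {\rm(S)}, the maps $\Lambda G$ and $\Lambda_hG_h$, and hence $\cT$ and $\cT_h$, do not depend on the partition of unity. Moreover, there is a partition of unity satisfying {\rm(G)}.
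\end{lemma}

\begin{proof}
Let $Q_\ell:=[\beta_{\ell-1},\alpha_{\ell+1}]\times[0,H]$, with $\beta_0:=0$ and $\alpha_{N+1}:=L$. This rectangle is a union of elements, and its interior meets no subdomain except $\Omega_\ell$. For any partition of unity, therefore, $\chi_\ell=1$ on $Q_\ell$, and both $G\bv$ and $G_h\bv$ equal $v_\ell$ there.

In \eqref{eq:b}, the integrals over $\Omega_j$ and over $\partial\Omega_j\cap\partial\Omega$ cancel. So $(\Lambda_hw)_j$, like $(\Lambda w)_j$, depends only on the values of $w$ on the closed elements outside $\Omega_j$ that touch $\overline{\Gamma_j}$. These elements lie in $Q_{j-1}$ or $Q_{j+1}$, which proves the first claim. For the second, take smooth $\chi_j$ depending only on $x_1$. They are constant on $Q_1$ and $Q_N$, so $\partial_\nu\chi_j=0$ on all of $\partial\Omega$.
\end{proof}

In all the proofs below we may therefore assume (G).

\subsection{Impedance-to-impedance maps}

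Permuting the factors in \eqref{eq:T} and \eqref{eq:Th} gives two operators on the same space $X$:
\[
\cI:=\Lambda GS\tand\cI_h:=\Lambda_hG_hS_h .
\]
In case (S), their non-zero blocks are the impedance-to-impedance maps of \cite[\S4.3]{GGS}. The next theorem is proved in \S\ref{sec:imp}.

\begin{theorem}[Convergence of the impedance-to-impedance map]\label{thm:imp}
Let Assumptions \ref{ass:dec} and \ref{ass:mesh} hold. Put $s=1/2$ in case {\rm(S)}, and otherwise fix any $s\in(0,1/2)$. There are $c,C>0$, independent of $h$ and $k$, such that if $k\ge k_0$ and $hk^2\le c$, then $S_h$ is well defined and
\[
\|\cI-\cI_h\|_X\le Ch^sk .
\]
\end{theorem}

\subsection{Convergence of norms and power contractivity}

\begin{theorem}[Main theorem]\label{thm:main}
Under the hypotheses of Theorem \ref{thm:imp}, and with $\varepsilon:=Ch^sk$,
\[
\Big|\,\|\cT_h^n\|_{\VV}-\|\cT^n\|_{\UU}\Big|\le n\big(\|\cT\|_{\UU}+\varepsilon\big)^{n-1}\varepsilon\tfa n\ge1 .
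\]
In particular, for fixed $k$, $p$ and $n$, $\|\cT_h^n\|_{\VV}\to\|\cT^n\|_{\UU}$ as $h\to0$.
\end{theorem}

\begin{proof}
We have $\cT^nS=S\cI^n$ and $\cT_h^nS_h=S_h\cI_h^n$. The maps $S:X\to\UU$ and $S_h:X_h\to\VV$ are surjective isometries. Also $S_h=S_hP_h$ by \eqref{eq:local}, so $\cI_h^n=\cI_h^nP_h$ has the same norm on $X$ as on $X_h$. Therefore
\[
\|\cT^n\|_{\UU}=\|\cI^n\|_X\tand\|\cT_h^n\|_{\VV}=\|\cI_h^n\|_X .
\]
Now apply Theorem \ref{thm:imp} to $\cI_h^n-\cI^n=\sum_{m=0}^{n-1}\cI_h^m(\cI_h-\cI)\cI^{n-1-m}$.
\end{proof}

\begin{corollary}[Power contractivity of ORAS]\label{cor:power}
Let Assumptions \ref{ass:dec} and \ref{ass:mesh} hold, and fix $k$ and $n$. If $\|\cT^n\|_{\UU}<\theta<1$, then for each degree $p$ there is $h_0>0$ such that $\|\cT_h^n\|_{\VV}<\theta$ for all $h\le h_0$.
\end{corollary}

\section{Convergence of the discrete impedance-to-impedance map}\label{sec:imp}

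Theorem \ref{thm:imp} rests on the following result, which is proved in \S\ref{sec:glue}.

\begin{theorem}[The glued function]\label{thm:glue}
Let {\rm(G)} and Assumption \ref{ass:mesh} hold, let $\|\bg\|_X\le1$, and put $w:=GS\bg$.

\noindent{\rm(i)} There is $f\in L^2(\Omega)$ such that $a(w,v)=(f,v)_\Omega$ for all $v\in H^1(\Omega)$, and
\[
\|f\|_\Omega\lesssim1,\qquad\|w\|_{H^2(\Omega)}+k\|w\|_{H^1(\Omega)}\lesssim k .
\]
{\rm(ii)} If $hk^2$ is sufficiently small, then $w_h:=G_hS_h\bg$ is well defined and $\|w-w_h\|_{1,k,\Omega}\lesssim hk$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:imp}}

With $\bg$, $w$, $w_h$ and $f$ as in Theorem \ref{thm:glue},
\begin{equation}\label{eq:split}
(\cI-\cI_h)\bg=(I-P_h)\Lambda w+P_h(\Lambda w-\Lambda_hw_h).
\end{equation}

\emph{The first term.} On each straight side $\sigma$ of $\Gamma_j$, the trace theorem and Theorem \ref{thm:glue}(i) give $\|(\Lambda w)_j\|_{H^{1/2}(\sigma)}\lesssim k$. Hence $(\Lambda w)_j$ has $H^s$ norm $\lesssim k$ on each connected component of $\overline{\Gamma_j}$. Indeed, in case (S) each component is a single side, while for $s<1/2$ the $H^s$ norm is equivalent to the piecewise $H^s$ norm \cite[Corollary 1.4.4.5]{Gr}. On each component, $I-P_h$ has norm $\lesssim h^s$ from $H^s$ to $L^2$, by interpolation between $s=0$ and $s=1$. So $\|(I-P_h)\Lambda w\|_X\lesssim h^sk$.

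\emph{The second term.} Given $\phi\in V(\Gamma_j)$, let $\widehat\phi\in V$ agree with $\phi$ at the nodes $x_i\in\overline{\Gamma_j}$ and vanish at all other nodes. By Assumption \ref{ass:mesh}, scaling and the inverse estimate,
\begin{equation}\label{eq:ext}
\|\widehat\phi\|_\Omega^2\sim h^2\sum_i|\phi(x_i)|^2\sim h\|\phi\|_{\Gamma_j}^2
\tand
\|\widehat\phi\|_{1,k,\Omega}\lesssim h^{-1/2}\|\phi\|_{\Gamma_j}.
\end{equation}
The function $w\in H^2(\Omega)$ satisfies $(\Delta+k^2)w=-f$ and has zero impedance data on $\partial\Omega$. Green's formula on $\Omega_j$ and on $\Omega$ therefore gives
\[
b_j(w,\widehat\phi)=a_j(w,\widehat\phi)-a(w,\widehat\phi)
=\langle(\Lambda w)_j,\phi\rangle_{\Gamma_j}-(f,\widehat\phi)_{\Omega\setminus\Omega_j}.
\]
Subtracting $b_j(w_h,\widehat\phi)=\langle(\Lambda_hw_h)_j,\phi\rangle_{\Gamma_j}$, and using Theorem \ref{thm:glue} and \eqref{eq:ext}, we obtain
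\[
\big|\langle(\Lambda w-\Lambda_hw_h)_j,\phi\rangle_{\Gamma_j}\big|
=\big|b_j(w-w_h,\widehat\phi)+(f,\widehat\phi)_{\Omega\setminus\Omega_j}\big|
\lesssim\big(hk\cdot h^{-1/2}+h^{1/2}\big)\|\phi\|_{\Gamma_j}.
\]
So the second term in \eqref{eq:split} has norm $\lesssim h^{1/2}k\lesssim h^sk$. \qed

\subsection{Proof of Theorem \ref{thm:glue} via a commutator identity}\label{sec:glue}

We begin with three elementary lemmas. Let $D$ be $\Omega$ or one of the $\Omega_\ell$. We omit the subscript $D$ from norms and inner products, and put
\[
d(z):=\min_{v\in V(D)}\|z-v\|_{1,k}.
\]

\begin{lemma}[G\aa rding estimate]\label{lem:garding}
For all $z\in H^1(D)$,
\[
\|z\|_{1,k}\lesssim d(z)+k\|z\|+\sup_{0\ne v\in V(D)}\frac{|a_D(z,v)|}{\|v\|_{1,k}} .
\]
\end{lemma}

\begin{proof}
Let $v$ attain the minimum in $d(z)$. It is an orthogonal projection of $z$, so $\|v\|_{1,k}\le\|z\|_{1,k}$. The claim follows on dividing the identity
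\[
\|z\|_{1,k}^2=\operatorname{Re}a_D(z,z-v)+2k^2\|z\|^2+\operatorname{Re}a_D(z,v)
\]
by $\|z\|_{1,k}$.
\end{proof}

\begin{lemma}[Superapproximation]\label{lem:super}
For fixed $\chi\in W^{2,\infty}(D)$ and all $v\in V(D)$,
\[
\|\chi v-\Pi_h(\chi v)\|_{1,k}\lesssim h\|v\|_{1,k}.
\]
\end{lemma}

\begin{proof}
On an element $\tau$, the interpolation error is unchanged if $\chi$ is replaced by $\chi-\chi(x_\tau)$, where $x_\tau\in\tau$. The product rule and the inverse estimate give
\[
|(\chi-\chi(x_\tau))v|_{H^2(\tau)}\lesssim h_\tau|v|_{H^2(\tau)}+\|v\|_{H^1(\tau)}\lesssim\|v\|_{H^1(\tau)} .
\]
Apply \eqref{eq:interp}, square, and sum over $\tau$.
\end{proof}

\begin{lemma}[Global Galerkin estimates]\label{lem:global}
If $hk^2$ is sufficiently small, then the Galerkin problem for $a_D$ in $V(D)$ is uniquely solvable. If, in addition, $\|g\|_{\partial D}\le1$, $a_D(u,v)=\langle g,v\rangle_{\partial D}$ for all $v\in H^1(D)$, and $u_h$ is the Galerkin approximation of $u$, then
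\[
\|u\|_{1,k}+\|u_h\|_{1,k}\lesssim1\tand\|u-u_h\|\lesssim h .
\]
\end{lemma}

\begin{proof}
Suppose that $e\in H^1(D)$ satisfies $a_D(e,v)=0$ for all $v\in V(D)$. Let $z$ solve $a_D(v,z)=(v,e)$ for all $v\in H^1(D)$. Theorem \ref{thm:apriori}(i), applied to $\overline z$, gives $\|z\|_{H^2(D)}\lesssim k\|e\|$. Since $\|e\|^2=a_D(e,z-\Pi_hz)$, \eqref{eq:interp} yields the first of the bounds
\begin{equation}\label{eq:schatz}
\|e\|\lesssim hk\|e\|_{1,k}\tand\|e\|_{1,k}\lesssim d(e).
\end{equation}
The second follows from the first and Lemma \ref{lem:garding} when $hk^2$ is small. If $e\in V(D)$, it forces $e=0$, which proves unique solvability.

Now take $e=u-u_h$. Then $d(e)=d(u)\le\|u\|_{1,k}\lesssim1$ by Theorem \ref{thm:apriori}(i). So $\|u_h\|_{1,k}\lesssim1$ and $\|e\|\lesssim hk\,d(u)$. For fixed $k$, which is all that \eqref{eq:goal} needs, this completes the proof.

To obtain constants independent of $k$, we show that $d(u)\lesssim k^{-1}$. Let $r$ be $u$ minus its $H^1(D)$-orthogonal projection onto $V(D)$. The same duality argument, now with Theorem \ref{thm:apriori}(ii), gives $\|r\|\lesssim h\|r\|_{H^1(D)}$. Hence $\|r\|_{\partial D}\lesssim h^{1/2}\|r\|_{H^1(D)}$. The imaginary part of $a_D(u,u)=\langle g,u\rangle_{\partial D}$ shows that $k\|u\|_{\partial D}\le1$. Therefore
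\[
\|r\|_{H^1(D)}^2=(u,r)_{H^1(D)}=(1+k^2)(u,r)+\langle g+\ri ku,r\rangle_{\partial D}
\lesssim(hk+h^{1/2})\|r\|_{H^1(D)} .
\]
Since $hk^2\le1$, we conclude that $d(u)\le\|r\|_{1,k}\lesssim(1+hk)\|r\|_{H^1(D)}\lesssim k^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glue}]
It suffices to treat one term in the sums defining $w$ and $w_h$. Let $D=\Omega_\ell$, $\chi=\chi_\ell$, $u=(S\bg)_\ell$ and $u_h=(S_h\bg)_\ell$. Since $\chi$ is $C^1$ and vanishes on $\Omega\setminus\overline D$, both $\chi$ and $\nabla\chi$ vanish on $\Gamma_\ell$. By (G), the normal derivative of $\chi$ then vanishes on all of $\partial D$.

Put $Kv:=2\nabla\chi\cdot\nabla v+(\Delta\chi)v$, so that $\|Kv\|\lesssim\|v\|_{1,k}$. For all $z,v\in H^1(D)$,
\begin{equation}\label{eq:comm}
a_D(\chi z,v)-a_D(z,\chi v)=-(Kz,v)=(z,Kv).
\end{equation}
Indeed, the left-hand side equals $\int_D\nabla\chi\cdot(z\nabla\overline v-\overline v\nabla z)$. The other two expressions are obtained from this by subtracting and by adding $\int_D\operatorname{div}(z\overline v\,\nabla\chi)$, which is zero.

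\emph{Part (i).} Take $z=u$ in the first form of \eqref{eq:comm}. Because $\chi=0$ on $\Gamma_\ell$, we have $a_D(u,\chi v)=\langle g_\ell,\chi v\rangle_{\Gamma_\ell}=0$, and the extension of $\chi u$ by zero lies in $H^1(\Omega)$. Thus
\[
a(\chi u,v)=a_D(\chi u,v)=-(Ku,v)\tfa v\in H^1(\Omega).
\]
So $\chi u$ solves the impedance problem on $\Omega$ with zero boundary data and with source $-Ku$, extended by zero. Theorem \ref{thm:apriori}(i) on $D$ gives $\|Ku\|\lesssim1$. The same theorem on $\Omega$ then gives $\|\chi u\|_{H^2(\Omega)}+k\|\chi u\|_{H^1(\Omega)}\lesssim k$.

\emph{Part (ii).} Let $e:=u-u_h$. By Lemma \ref{lem:global}, $\|e\|_{1,k}\lesssim1$ and $\|e\|\lesssim h$. We bound the three terms in Lemma \ref{lem:garding} for the function $\chi e$. First, by \eqref{eq:interp}, Part (i) and Lemma \ref{lem:super},
\[
d(\chi e)\le d(\chi u)+d(\chi u_h)\lesssim h\|\chi u\|_{H^2(D)}+h\|u_h\|_{1,k}\lesssim hk .
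\]
Second, $k\|\chi e\|\le k\|e\|\lesssim hk$. Third, for $v\in V(D)$, the second form of \eqref{eq:comm}, Galerkin orthogonality and Lemma \ref{lem:super} give
\[
|a_D(\chi e,v)|=\big|a_D\big(e,\chi v-\Pi_h(\chi v)\big)+(e,Kv)\big|
\lesssim\big(h\|e\|_{1,k}+\|e\|\big)\|v\|_{1,k}\lesssim h\|v\|_{1,k}.
\]
Hence $\|\chi e\|_{1,k}\lesssim hk$. Both $\chi u$ and $\Pi_h(\chi u_h)$ vanish outside $\overline D$, so, by Lemma \ref{lem:super} again,
\[
\|\chi u-\Pi_h(\chi u_h)\|_{1,k,\Omega}\le\|\chi e\|_{1,k}+\|\chi u_h-\Pi_h(\chi u_h)\|_{1,k}\lesssim hk .\qedhere
\]
\end{proof}

\begin{remark}[The space $\UU$]\label{rem:space}
The elements of our $\UU$ have zero impedance data on $\partial\Omega$, as do the local errors of the Schwarz method. The definition in \cite[(2.17) and (2.22)]{GGS} omits this condition, but \cite[Lemma 4.15]{GGS}, from which \eqref{eq:goal} is deduced there, measures the data on the $\Gamma_j$ only. The condition is necessary for \eqref{eq:goal}, as the following example shows.

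Fix $k$, and cover $\Omega=(0,1)^2$ by $\Omega_1=(0,1-\eta)\times(0,1)$ and $\Omega_2=(\eta,1)\times(0,1)$. Use the same smooth partition of unity, depending only on $x_1$, for all small $\eta>0$. After rescaling to the unit square, each $a_j$ is an $O(\eta)$ perturbation of $a$, so Theorem \ref{thm:glue}(i) holds uniformly in $\eta$. The functions $(\mp\partial_{x_1}-\ri k)w$ are then bounded in $H^1(\Omega)$, and they vanish on $x_1=0$ and on $x_1=1$ respectively. Integrating in $x_1$ over a distance $\eta$ gives $\|\cT\|_{\UU}=O(\eta^{1/2})$.

On the other hand, if non-zero data on $\partial\Omega$ are allowed, and the norm is that of the impedance data on the whole of each $\partial\Omega_j$, then $(e^{\ri kx_1},0)$ has squared norm at most $6k^2$. Its image under $\cT$ has squared norm $4k^2$. The norm of $\cT$ on that larger space is thus at least $\sqrt{2/3}$, so for small $\eta$ it is not the limit of $\|\cT_h\|_{\VV}$. Corollary \ref{cor:power} holds with either space, since restricting to $\UU$ cannot increase the norm of $\cT^n$.
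\end{remark}

\end{document}
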